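# Bounding integrals of multivariate exponentials: An electrostatic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the order at which the moment relaxations of Bertsimas, Doan and Lasserre first give a finite upper bound on $\int_\Omega e^{\beta h}$, where $h$ is a polynomial. On an interval, a box containing the origin, or an order simplex based at the origin, this order is $\tau\beta+o(\beta)$ and is never less than $\tau\beta$. On an interval, $\tau$ is the largest amount of logarithmically repelling charge that $h$ can hold in equilibrium. We compute $\tau$ for all normal densities on order simplices and boxes with a corner at the origin. For concave $h$ on $[0,b]$, the relative gap between the bounds drops at the threshold from infinite to exponentially small.

*Keywords:* Moment relaxation; Exponential integrals; Semidefinite programming; Critical measures

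## 1. Introduction

Normal probabilities, order statistic probabilities and partition functions are integrals of the exponential of a polynomial. Bertsimas, Doan and Lasserre [2] enclose such an integral between the values of two semidefinite programs built from integration by parts. Their convergence theorem says that the programs are solvable once the relaxation order $r$ is large enough. Its proof adds a priori bounds on the moments and gives no estimate of that order. We ask how large $r$ must be before the upper bound is finite, and which feature of the integrand decides this.

Related constraints were later used for general semialgebraic sets by Lasserre [9]. Convergence rates for volume hierarchies are given by Korda and Henrion [8] and by Schlosser, Tacchi and Lazarev [13]; see also [5]. These rates concern a fixed problem as $r\to\infty$. For Feynman integrals, Brochet et al. [4] and Keren [7] observe that a positive solution of the homogeneous relations prevents convergence. In our setting such solutions exist only up to a finite order, and the problem is to find it. We know of no earlier matching upper and lower estimates for this order.

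The answer involves the electrostatic equations of Stieltjes [14, Section 6.7]. Bertola, Chavez-Heredia and Grava [1] relate their solutions to degenerate orthogonal polynomials for complex functionals obeying integration by parts. Lemma 3 below is a positive, real counterpart of that relation. Martínez-Finkelshtein and Rakhmanov [10] study the continuous equilibria, called critical measures, and show that limits of discrete equilibria are critical. We also use weighted Fekete points [12] and the loop equations of random matrix theory [6].

### 1.1. Contributions and paper outline

We write the integrand as $e^{\beta h}$, so that $\beta>0$ measures its sharpness. Section 2 recalls the relaxations. The results are as follows.

1. In Section 3.1, we show that the first order with a finite upper bound is at least $\tau\beta$ for every $\beta$, and is $\tau\beta+o(\beta)$ as $\beta\to\infty$. Here $h$ is any polynomial, and the domain is an interval, a box containing the origin, or an order simplex based at the origin.
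2. In Section 3.2, we identify $\tau$ on an interval. Up to $o(\beta)$, the first finite order is the largest number of unit charges that can rest in the field $\beta h'$, a charge at the origin being held fixed.
3. In Section 3.3, we give a formula for $\tau$ in every dimension for normal densities with arbitrary mean and covariance, on order simplices and boxes with a corner at the origin.
4. In Section 3.4, we prove that for concave $h$ on $[0,b]$ both bounds have exponentially small relative error once $r\ge(\tau+\varepsilon)\beta$.

Section 4 applies the formulas to the distribution families considered in [2].

## 2. Moment framework

### 2.1. Integral formulation

Let $h\in\mathbb R[x_1,\dots,x_n]$ and $\rho=\int_\Omega e^{\beta h}\,dx$. The domain is $\Omega=\Omega_n$, where $\Omega_0$ is a point and
$$\Omega_k=\{(x,y): x\in\Omega_{k-1},\ a_k(x)\le y\le b_k(x)\}.$$
Throughout the paper, $\Omega$ has nonempty interior and is one of the following:

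- an interval $[a,b]$;
- a box containing the origin;
- the order simplex $\{0\le x_n\le\dots\le x_1\le b\}$, for which $a_k=0$, $b_1=b$ and $b_k=x_{k-1}$ for $k\ge2$.

Every box and every set $\{a\le x_1\le\dots\le x_n\le b\}$ takes such a form after translation and relabelling. The relaxations do depend on the choice of origin.

Integration by parts produces a tree of *faces*. A face $F$ of dimension $k$ carries a polynomial $h_F$ on $\Omega_k$. The root has dimension $n$ and carries $h$. The children $F^+$ and $F^-$ of $F$ are obtained by substituting $y=b_k$ and $y=a_k$ in $h_F$. A child is omitted if its bound is identically zero.

A *test polynomial* on a face of dimension $k\ge1$ is a polynomial $P(x,y)$ divisible by $y$. Put
$$D_\beta P=\partial_yP+\beta(\partial_yh_F)P .$$
The functionals $L_F(p)=\int_{\Omega_k}p\,e^{\beta h_F}$ satisfy
$$L_F(D_\beta P)=L_{F^+}(P|_{y=b_k})-L_{F^-}(P|_{y=a_k})\tag{1}$$
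for all test polynomials, an omitted child contributing zero. In dimension zero, $L_F(1)=e^{\beta h_F}$ is known. For a planar box, (1) is the system (7)–(9) of [2].

### 2.2. Moment relaxation

Let $\theta_i=(b_i-x_i)(x_i-a_i)$. On a face of dimension $k$, let $Q_r$ be the cone of polynomials $s_0+\sum_{i\le k}\theta_is_i$, where the $s_i$ are sums of squares and every term has degree at most $2r$.

The relaxation of order $r\ge1$ has one unknown functional $L_F$ on polynomials of degree at most $2r$ for each face of positive dimension. It requires that $L_F\ge0$ on $Q_r$ and that (1) hold whenever
$$\deg P\le N_F:=2r+1-\max\{1,\deg h_F\}.$$
Let $Z^l_r$ and $Z^u_r$ be the infimum and supremum of $L_F(1)$ at the root. Then $Z^l_r\le\rho\le Z^u_r$, and we study
$$r_0(\beta)=\min\{r\ge1: Z^u_r<\infty\}.$$

The identity $a_i^2+b_i^2-x_i^2=2\theta_i+(x_i-a_i-b_i)^2$ shows by induction that
$$R-x_1^2-\dots-x_k^2\in Q_1\quad\text{for some }R.\tag{2}$$
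By Putinar's theorem [11], every polynomial that is positive on $\Omega_k$ therefore belongs to some $Q_\ell$.

## 3. Threshold

### 3.1. Existence

A *certificate* for $F$ at $\beta$ is a test polynomial with $D_\beta P>0$ on $\Omega_k$. Equivalently, $Pe^{\beta h_F}$ has positive derivative in $y$. Certificates exist: take $P=yS$ with $S$ a polynomial that is $C^1$-close to $e^{-\beta h_F}$. Define
$$\tau_F=\inf\Big\{\frac{\deg P}{2K}: K>0,\ P\text{ is a certificate for }F\text{ at }K\Big\},\qquad \tau=\max_F\tau_F ,$$
where $F$ ranges over the faces of positive dimension.

A *null measure of degree $N$* is a nonzero finite positive measure $\nu$ on $\Omega_k$ such that $\int D_\beta P\,d\nu=0$ for all test polynomials of degree at most $N$.

**Lemma 1.** *A null measure of degree $N$ exists if and only if there is no certificate of degree at most $N$. If some face has a null measure of degree $N_F$, then $Z^u_r=\infty$.*

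**Proof.** The first statement follows by separating the subspace $\{D_\beta P\}$ from the open cone of positive functions in $C(\Omega_k)$.

Let $\nu$ be a null measure of degree $N_F$ on $F$. If $N_F\ge1$, then $\nu$ is not concentrated on $\{y=0\}$, because $D_\beta y=1$ there. If $N_F<1$, we take Lebesgue measure for $\nu$.

Suppose that $F=E^+$. Define a measure on $\Omega_{k+1}$ by
$$d\tilde\nu(\xi,t)=e^{\beta(h_E(\xi,t)-h_F(\xi))}\,\mathbf 1_{\{0\le t\le b_{k+1}(\xi)\}}\,dt\,d\nu(\xi).$$
Integration in $t$ gives $\int D_\beta P\,d\tilde\nu=\int P|_{t=b_{k+1}}\,d\nu$ for every test polynomial on $E$. The measure $\tilde\nu$ is nonzero, since $b_{k+1}$ is a nonzero constant or the last coordinate of $\xi$. It has no mass on $\{t=0\}$. If $F=E^-$, use the range $a_{k+1}\le t\le0$, which gives the opposite sign required in (1).

Repeat this construction up to the root and put the zero measure on all other faces. The resulting family satisfies the constraints with zero corner values and has positive mass at the root. Any positive multiple of it can be added to the true moments. $\square$

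For the converse, a positive polynomial must be replaced by a sum of squares representation of nearly the same degree. Powers of one certificate achieve this.

**Lemma 2.** *Let $P$ be a certificate for $F$ at $K$. There is a constant $A$ with the following property for all large $\beta$ and all $r\ge\beta\deg P/(2K)+A$. If $L\ge0$ on $Q_r$ and $L(D_\beta S)=0$ for all test polynomials $S$ of degree at most $N_F$, then $L=0$.*

**Proof.** Put $f=D_KP$ and $g=(\partial_yh_F)P$. Choose $c,c'>0$ and $\ell$ such that $f-c$ and $c'+g$ lie in $Q_\ell$. Write $\beta=(2j+1)K+\vartheta$ with $j$ an integer and $0\le\vartheta<2K$. Choose $A$ so that $r\ge(j+1)\deg P+\ell+\max\{1,\deg h_F\}$. We have
$$D_\beta(P^{2j+1})=P^{2j}\big[(2j+1)f+\vartheta g\big].$$
For large $j$ the bracket belongs to $1+Q_\ell$. Hence $0\le L(P^{2j})\le L(D_\beta(P^{2j+1}))=0$.

By Cauchy–Schwarz, $L(P^{2i})^2\le L(P^{2i+2})L(P^{2i-2})$ for $1\le i<j$. Thus $L(P^2)=0$, and then $L(g)=0$. It follows that
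$$cL(1)\le L(f)=L(D_\beta P)=0.$$
By (2), $L(x_i^2q^2)\le R\,L(q^2)$ whenever $\deg q<r$. The positive semidefinite moment matrix of $L$ therefore has zero diagonal, so $L=0$. $\square$

**Theorem 1.** *Let $h$ be a polynomial and let $\Omega$ be as in Section 2.1.*

(i) *For every $\beta>0$, $Z^u_r=\infty$ whenever $r<\tau\beta$.*

(ii) *For every $\varepsilon>0$ and all large $\beta$, the feasible set is compact whenever $r\ge(\tau+\varepsilon)\beta$. Hence $r_0(\beta)/\beta\to\tau$.*

(iii) *If $0\in\Omega$, then $\tau=0$ if and only if $y\,\partial_yh_F\ge0$ on every face.*

**Proof.** (i) If $Z^u_r<\infty$, Lemma 1 gives a certificate of degree at most $N_F\le2r$ on every face. So $\tau\le r/\beta$.

(ii) On each face fix $P$ and $K$ with $\deg P/(2K)<\tau+\varepsilon$. A recession direction of the feasible set satisfies the constraints with zero corner values. By Lemma 2 and induction on the dimension, it vanishes on every face. A nonempty closed convex set with no nonzero recession direction is compact.

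(iii) If the inequality holds, then $P=y$ is a certificate at every $\beta$. Suppose that it fails at a point with $y>0$; the case $y<0$ is symmetric. For some fixed $x$, the fibre contains a segment $[y_0-\delta,y_0+\delta]\subset(0,\infty)$ on which $\partial_yh_F\le-c<0$.

For a certificate $P$, the function $Pe^{\beta h_F}$ increases from the value $0$ at $y=0$. So $P>0$ and $\partial_yP\ge c\beta P$ on the segment, which gives
$$P(x,y_0+\delta)\ge e^{c\delta\beta}\max_{y_0-\delta\le y\le y_0}|P(x,y)|.$$
Chebyshev's bound on the growth of polynomials yields $6^{\deg P}\ge e^{c\delta\beta}$. Hence $\tau_F>0$. $\square$

The obstruction in Lemma 1 consists of genuine measures. Stronger positivity constraints cannot remove it, and (i) also holds for $\int_\Omega ge^{\beta h}$ when the polynomial $g$ is positive on $\Omega$. Suppose that a priori bounds on the masses are added, as in [2]. If $r<\tau_F\beta$ at the root, the upper bound then equals the a priori value $\operatorname{vol}(\Omega)\max_\Omega e^{\beta h}$.

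### 3.2. Electrostatic formula

In this section $\Omega=[a,b]$. An *equilibrium* is a set of distinct points $x_1,\dots,x_m\in[a,b]$ such that
$$\beta h'(x_i)+\sum_{j\ne i}\frac{2}{x_i-x_j}=0\qquad\text{whenever }x_i\ne0.\tag{3}$$
The endpoints exert no force, except that a charge at the origin is held fixed. Let $m(\beta)$ be the largest size of an equilibrium.

A finite positive measure $\sigma$ on $[a,b]$ is *critical* if
$$\iint\frac{\phi(x)-\phi(y)}{x-y}\,d\sigma(x)\,d\sigma(y)+\int\phi h'\,d\sigma=0\tag{4}$$
for all polynomials $\phi$ with $\phi(0)=0$. Let $M$ be the supremum of the masses $|\sigma|$ of critical measures. The next three lemmas pass from equilibria to null measures, then to critical measures, and back to equilibria.

**Lemma 3.** *For every $\beta>0$, $m(\beta)\le r_0(\beta)$.*

**Proof.** Take an equilibrium and put $\omega(x)=\prod_i(x-x_i)$. For a test polynomial $p$, the residue of $p/\omega^2$ at $x_i$ is
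$$\frac1{\omega'(x_i)^2}\Big(p'(x_i)-p(x_i)\sum_{j\ne i}\frac2{x_i-x_j}\Big)=\frac{D_\beta p(x_i)}{\omega'(x_i)^2}.$$
The equality uses (3) if $x_i\neq0$, and $p(0)=0$ otherwise. If $\deg p\le2m-2$, the residues sum to zero. So $\sum_i\omega'(x_i)^{-2}\delta_{x_i}$ is a null measure of degree $2m-2$. By Lemma 1, $Z_r^u=\infty$ for $r\le m-1$. $\square$

**Lemma 4.** *We have $\tau\le M$.*

**Proof.** Let $0<t<\tau$, let $\beta$ be large, and put $m=\lfloor t\beta\rfloor$. By the definition of $\tau$ and Lemma 1, there is a null measure $\nu$ of degree $N=\lceil2\tau\beta\rceil-1$. Note that $N-2m\to\infty$.

The support of $\nu$ has at least $m$ points. Otherwise Hermite interpolation would give a test polynomial of degree less than $2m$ with $p=0$ and $p'=1$ on the support, and then $\int D_\beta p\,d\nu>0$.

We may therefore draw $(x_1,\dots,x_m)$ from the probability measure proportional to $\Delta^2\,d\nu^{\otimes m}$, where $\Delta=\prod_{i<j}(x_i-x_j)$. This point process is determinantal. Its kernel is the projection $\Pi$ onto the polynomials of degree less than $m$ in $L^2(\nu)$, so
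$$\operatorname{Var}\sum_if(x_i)=\operatorname{tr}(\Pi f^2)-\operatorname{tr}(\Pi f\Pi f)\le m\max_{[a,b]}f^2.$$
Thus each moment of $\hat\sigma=\beta^{-1}\sum_i\delta_{x_i}$ has variance $O(1/\beta)$.

Fix $\phi$ with $\phi(0)=0$. For large $\beta$, $\phi(x_i)\Delta^2$ is a test polynomial of degree at most $N$ in the variable $x_i$. Applying the null property and summing over $i$ gives
$$\mathbb E\Big[\sum_i\phi'(x_i)+\sum_{i\ne j}\frac{\phi(x_i)-\phi(x_j)}{x_i-x_j}+\beta\sum_i\phi(x_i)h'(x_i)\Big]=0.$$
In other words, the left side of (4) at $\hat\sigma$ has mean zero. It is a quadratic polynomial in finitely many moments, so its value at $\mathbb E\hat\sigma$ is $O(1/\beta)$. Every weak limit point of $\mathbb E\hat\sigma$ is therefore critical, and it has mass $t$. $\square$

We need the standard regularity of critical measures (cf. [10]), and include the argument. Put
$$G(z)=\int\frac{d\sigma(y)}{z-y},\qquad H=2G+h',\qquad u(z)=2\int\log|z-y|\,d\sigma(y).$$
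For $k\ge1$, the coefficient of $z^{-k}$ in $z(G^2+h'G)$ is the left side of (4) with $\phi=x^k$. Hence
$$\sigma\text{ is critical}\iff zH(z)^2\text{ is a polynomial}.\tag{5}$$

In that case $H$ extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$, and $H=O(|z|^{-1/2})$ near $0$. By Stieltjes inversion, $\sigma$ has density $-\operatorname{Im}H/(2\pi)\in L^{3/2}$. So $u$ is continuous on $\mathbb C$. Its restriction to $\mathbb R\setminus\{0\}$ is $C^1$, with $u'+h'=\operatorname{Re}H$. Since $H^2$ is real on the real line, $\operatorname{Re}H=0$ wherever the density is positive. By continuity,
$$u'+h'=0\quad\text{on }\operatorname{supp}\sigma\setminus\{0\}.\tag{6}$$

**Lemma 5.** *For every $\beta>0$, $\beta M\le m(\beta)$.*

**Proof.** Let $\sigma\ne0$ be critical, with support $S$, and put $m=\lceil\beta|\sigma|\rceil$. Choose $x_1,\dots,x_m\in S$ maximizing $\Delta^2\prod_ie^{-\beta u(x_i)}$. They are distinct because $S$ is infinite. The function
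$$v_i(z)=2\sum_{j\ne i}\log|z-x_j|-\beta u(z)$$
is upper semicontinuous on $\mathbb C$ and subharmonic off $S$. It tends to $-\infty$ at infinity, since $m-1<\beta|\sigma|$. By the maximum principle its maximum over $S$, attained at $x_i$, is its maximum over $\mathbb C$.

If $x_i\ne0$, the derivative of $v_i$ along $\mathbb R$ therefore vanishes at $x_i$, even if $x_i$ is an endpoint of $S$. By (6), this is equation (3). $\square$

**Theorem 2.** *For every interval, every polynomial $h$ and every $\beta>0$,*
$$\beta M\le m(\beta)\le r_0(\beta).$$
*Moreover $\tau=M$, and both $m(\beta)/\beta$ and $r_0(\beta)/\beta$ converge to $M$.*

**Proof.** The inequalities are Lemmas 5 and 3. By Theorem 1 and Lemma 4, $r_0(\beta)/\beta\to\tau\le M$. $\square$

The following criterion allows $M$ to be computed.

**Lemma 6.** *If $\sigma$ is critical and $x(u'+h')\ge0$ on $[a,b]\setminus\{0\}$, then $|\sigma|=M$.*

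**Proof.** Suppose that $\tilde\sigma$ is critical, with potential $\tilde u$ and larger mass. For small $\varepsilon>0$, the function $v=u+\varepsilon\log|z|-\tilde u$ tends to $-\infty$ at infinity. As in Lemma 5, it attains its maximum over $\mathbb C$ at some $x\in\operatorname{supp}\tilde\sigma$, and $x\ne0$. Then (6) gives $0=xv'(x)=x(u'+h')(x)+\varepsilon>0$, a contradiction. $\square$

**Corollary 1.** *If $h$ is concave on $\Omega=[0,b]$, then*
$$\tau=\max_{0\le c\le b}\Psi(c),\qquad \Psi(c)=\frac1{2\pi}\int_c^b\big(-h'(y)\big)\sqrt{\frac{y-c}{b-y}}\;dy.$$

**Proof.** Put $V=-h'$, which is nondecreasing. If $V(b)\le0$, Lemma 6 applies to $\sigma=0$ and both sides vanish. Otherwise we use the classical construction of an equilibrium measure on one interval [12].

Let $\alpha_c$ be the arcsine law on $[c,b]$ and $I(c)=\int V\,d\alpha_c$. Then $I$ is continuous and nondecreasing, $I(b)>0$, and $\Psi'=-I/4$. Take $c=0$ if $I(0)\ge0$, and a zero of $I$ otherwise. This $c$ maximizes $\Psi$. Define
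$$2G(z)=\sqrt{\frac{z-b}{z-c}}\int\frac{V(y)(y-c)}{z-y}\,d\alpha_c(y).$$
Since $\int(z-y)^{-1}d\alpha_c=((z-c)(z-b))^{-1/2}$, the function $H=2G-V$ equals
$$H(z)=-\sqrt{\frac{z-b}{z-c}}\,B(z),\qquad B(z)=I(c)+(z-c)\int\frac{V(z)-V(y)}{z-y}\,d\alpha_c(y).$$
The polynomial $B$ is nonnegative on $[c,b]$. So $G$ is the Cauchy transform of the positive measure $\sigma$ on $[c,b]$ with density $\frac1{2\pi}B(x)\sqrt{(b-x)/(x-c)}$. Its mass is $\lim_{z\to\infty}zG(z)=\Psi(c)$.

Either $c=0$ or $B(c)=0$, so $\sigma$ is critical by (5). Finally, $\operatorname{Re}H=0$ on $(c,b]$. If $c>0$, then $B\le0$ on $(0,c]$, so $H\ge0$ there. Lemma 6 applies. $\square$

### 3.3. Quadratic exponents

If $V=-h'$ is affine, then $\Psi(c)=sV(b-s)$ with $s=(b-c)/4$. In several variables, the worst fibre gives a lower bound on $\tau_F$. The reverse inequality needs an argument, because the degree in $x$ of a certificate also counts.

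**Theorem 3.** *Let $\Omega$ be the order simplex or a box $\prod_k[0,b_k]$. Let $\deg h\le2$ and $\partial_y^2h_F\le0$ on every face, as holds for every normal density. Then each face of dimension $k\ge1$ satisfies*
$$\tau_F=\max\big\{-s\,\partial_yh_F(x,\,b_k(x)-s):\ x\in\Omega_{k-1},\ 0\le s\le b_k(x)/4\big\}.\tag{7}$$

**Proof.** Let $\Gamma\ge0$ be the right side and put $V=-\partial_yh_F$. A certificate restricts to a certificate on each fibre of positive length, so Corollary 1 gives $\tau_F\ge\Gamma$.

Conversely, let $0<t<\tau_F$, fix an integer $J\ge2$, and put $K=\lceil t\beta\rceil+J$. For large $\beta$ there is a null measure $\mu$ of degree $2K+1$. The measure $d\nu=y\,d\mu$ is positive and nonzero. Since $D_\beta(yq^2)=q^2+yD_\beta(q^2)$, the inner product of $L^2(\nu)$ satisfies
$$2\langle q,\partial_yq\rangle\le\beta\langle q,Vq\rangle\qquad(\deg q\le K).\tag{8}$$

Let $\mathcal H_j\subset L^2(\nu)$ be the image of the polynomials of degree at most $j\le K$. Suppose that such a polynomial $q$ vanishes $\nu$-almost everywhere. Applying (8) to $\partial_yq+\lambda q$ and letting $\lambda\to\infty$ shows that $\partial_yq$ does too. Hence the coefficient of $y^j$, namely $\partial_y^jq/j!$, is a well defined nonzero functional on $\mathcal H_j$.

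Write this functional as $\kappa_j\langle\pi_j,\cdot\rangle$, with $\kappa_j>0$ and $\pi_j\in\mathcal H_j$ a unit vector. Then $\pi_j\perp\mathcal H_{j-1}$, and the coefficient of $y^j$ in $\pi_j$ is $\kappa_j$. Put $s_j=\kappa_{j-1}/\kappa_j$, and let $\xi_j\in\Omega_k$ be the barycentre of $\pi_j^2\,d\nu$. For an affine function $\phi$ with slope $\phi_y$ in $y$, the definitions give
$$\langle\pi_j,\phi\pi_j\rangle=\phi(\xi_j),\qquad \langle\pi_j,\phi\pi_{j-1}\rangle=\phi_ys_j,\qquad\langle\pi_{j-1},\partial_y\pi_j\rangle=j/s_j.$$
Also $\langle\pi_j,\phi\pi_i\rangle=0$ for $i\le j-2$. Taking $\phi=y$ shows that $0<s_j\le\max_{\Omega_k}y$.

Let $\bar s$ and $(\bar x,\bar y)$ be the averages of $s_j$ and $\xi_j$ over $K-J<j\le K$. The constants in the error terms below depend only on $h$ and $\Omega$. Inequality (8) with $q=\pi_{j-1}+\pi_j$ reads
$$2j/s_j\le\beta\,[V(\xi_{j-1})+V(\xi_j)+2V_ys_j].$$
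We average over $j$, using $j\ge t\beta$ and the convexity of $1/s$. This gives
$$t\le\bar s\,V(\bar x,\bar y+\bar s)+O(1/J).$$

Next take $q=\sum_{K-J<j\le K}(\pm1)^j\pi_j$. If $\phi\ge0$ on $\Omega_k$, then
$$0\le J^{-1}\langle q,\phi q\rangle=\phi(\bar x,\bar y\pm2\bar s)+O(1/J).$$
We apply this to $\phi=y$ and to $\phi=b_k(x)-y$.

Now let $J\to\infty$, with $\beta$ large for each $J$, and take a limit point $(x,y,s)$ of the averages. It satisfies $x\in\Omega_{k-1}$ and $0\le2s\le y\le b_k(x)-2s$. Since $V_y\ge0$,
$$t\le sV(x,y+s)\le sV(x,b_k(x)-s)\le\Gamma.\qquad\square$$

### 3.4. Accuracy above the threshold

A finite bound need not be an accurate one. For a log-concave integrand on $[0,b]$, the two properties appear together.

**Theorem 4.** *Let $h$ be concave on $\Omega=[0,b]$ and let $\varepsilon>0$. There is $\gamma>0$ such that, for all large $\beta$ and all $r\ge(\tau+\varepsilon)\beta$,*
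$$Z^u_r-Z^l_r\le e^{-\gamma\beta}\rho .$$

**Proof.** Normalize $\max_\Omega h=0$, so that $\rho\ge\mathrm{const}/\beta$. Let $\sigma$ be the measure of mass $\tau$ constructed in Corollary 1. Let $U=u+\mathrm{const}$, with the constant chosen so that $w=U+h$ vanishes at $b$. Then $w$ is nondecreasing on $[0,b]$.

We also have $U\ge0$. This is clear if $\sigma=0$, since then $U=0$. Otherwise $U=-h$ on $[c,b]$, and moving a point to the nearest point of $[c,b]$ does not increase $U$. Thus $h\le w\le0$ on $[0,b]$.

Let $L$ be feasible. By the Markov–Lukács theorem [14, Section 1.21], $L(f)\ge0$ whenever $f\ge0$ on $[0,b]$ and $\deg f\le2r$.

*Step 1: an approximate primitive.* The entire function $P(z)=e^{-\beta h(z)}\int_0^ze^{\beta h}$ satisfies $D_\beta P=1$, $P(0)=0$ and $P(b)e^{\beta h(b)}=\rho$.

For $0<\delta\le1$, let $E_\delta$ be the ellipse $z=\frac b2(1+\cosh(\delta+i\varphi))$. For $z\in E_\delta$, let $\hat z$ be the nearest point of $[0,b]$. Then $\operatorname{Im}z=O(\delta)$ and $\operatorname{Re}z-\hat z=O(\delta^2)$. Since $h$ is real, $\operatorname{Re}h=h(\hat z)+O(\delta^2)$ on the segment $[\hat z,z]$. Also $h\le w(\hat z)$ on $[0,\hat z]$, and $U(\hat z)\le U(z)$. Integrating along these two segments gives
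$$|P(z)|\le Ae^{\beta(U(z)+A\delta^2)}\qquad(z\in E_\delta),$$
where $A$ depends only on $h$ and $b$. Fix $\delta$ such that $4\gamma:=\varepsilon\delta-A\delta^2>0$.

Choose $\lfloor\tau\beta\rfloor$ points $y_i\in[0,b]$ with $\beta^{-1}\sum_i\delta_{y_i}\to\sigma$. With $T_j$ the Chebyshev polynomial, put
$$\omega(z)=e^{\beta(U-u)}\,z\,T_{\lceil\varepsilon\beta\rceil}(2z/b-1)\prod_i(z-y_i)^2 ,$$
where $U-u$ is the constant chosen above. Weak convergence gives $|\omega|\ge e^{\beta(U+\varepsilon\delta-o(1))}$ on $E_\delta$. It also gives $|\omega(z)|\le e^{\beta(U(x)+o(1))}$, uniformly for $x\in[0,b]$ and $|z-x|\le\beta^{-2}$. For this second bound, majorize $\log|z-y|^2$ by $\log(|z-y|^2+\lambda)$ and apply Dini's theorem as $\lambda\downarrow0$.

Let $p$ be the Hermite interpolant of $P$ at the zeros of $\omega$. It is a real test polynomial of degree at most $(2\tau+\varepsilon)\beta+1$. Inside the ellipse,
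$$P(z)-p(z)=\frac{\omega(z)}{2\pi i}\oint_{E_\delta}\frac{P(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-z)} .$$
With Cauchy's estimate for the derivative, we obtain for large $\beta$
$$|P-p|+|1-D_\beta p|\le e^{\beta(U-3\gamma)}\quad\text{on }[0,b].\tag{9}$$

*Step 2: a majorant.* Let $\eta=\min\{\gamma,\varepsilon\}$. We construct $v=K^{-1}\log q$, with $q$ a polynomial positive on $[0,b]$, such that
$$\deg q\le(2\tau+\eta)K,\qquad U\le v\le U+\eta,\qquad v'+h'>0\quad\text{on }[0,b].$$

Start from $U(x+\delta_1+i\delta_2)+\lambda\log(1+x)+\eta/2$, with $\lambda>0$ small and rational. We know that $w'\ge0$ on $(0,b]$, that $w'$ is continuous at $b$, and that $G$ is continuous up to $\mathbb R\setminus\{0\}$. So the last two conditions hold strictly if first $\delta_1>0$ and then $\delta_2>0$ are chosen small enough.

The kernel $\log((x+\delta_1-y)^2+\delta_2^2)$ is smooth. The conditions therefore persist when $\sigma$ is replaced by a weakly close, finitely supported measure with rational weights. A common denominator $K$ of these weights and $\lambda$ gives $q$, with the required degree.

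Put $W=q^j$ with $j=\lceil\beta/K\rceil$. Then $W\ge e^{\beta U}$, and $D_\beta W=(jKv'+\beta h')W\ge0$ for large $\beta$. Hence $D_\beta(xW)\ge W$ on $[0,b]$, and (1) yields
$$L(W)\le bW(b)e^{\beta h(b)}=O(e^{\eta\beta}).$$

*Step 3: conclusion.* All polynomials used have degree at most $(2\tau+\varepsilon)\beta+O(1)$, so they are admissible for large $\beta$. By (1) and (9),
$$|L(1)-\rho|\le|L(1-D_\beta p)|+|p(b)-P(b)|e^{\beta h(b)}\le e^{-3\gamma\beta}(L(W)+1)=O(e^{-2\gamma\beta}).$$
This holds uniformly over feasible $L$. Since $\rho\ge\mathrm{const}/\beta$, the theorem follows. $\square$

## 4. Examples

Theorem 1(i) holds at $\beta=1$, so formula (7) gives a lower bound on $r_0$ before any program is solved. Table 1 lists three cases. Its entries come from (7), not from numerical experiments.

**Table 1.** Thresholds for Gumbel and normal probabilities

| Integrand | Domain | $\tau$ | Instance | Consequence |
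|---|---|---|---|---|
| Gumbel exponent $-x_1-x_2-\theta x_1x_2$, $0\le\theta<1$ | $0\le x_2\le x_1\le b$ | $\frac b2+\frac38\theta b^2$ | $\theta=\frac12$, $b=10$ | $r_0\ge24$ |
| $n$ independent standard normals | order simplex | $\frac3{16}nb^2$ | $n=3$, $b=6$ | $r_0\ge21$ |
| Two standard normals with correlation $\varrho$ | $[0,b]^2$ | $\frac{(3+4\max\{0,-\varrho\})b^2}{16(1-\varrho^2)}$ | $\varrho=-0.99$, $b=1$ | $r_0\ge22$ |

The Gumbel instance of [2] has $\theta=\frac12$ and $b=1$. With our order of the variables it gives $\tau=11/16$, which is consistent with the finite bounds reported there at $r=2$. In contrast, the second row needs a moment matrix of size at least 2024 before the upper bound is finite. The trivariate computations in [2] used size at most 56.

Part of this cost comes from using only test polynomials that vanish at the origin. For $e^{-\beta x}$ on $[0,1]$ we have $r_0\sim\beta/4$, whereas the omitted relation for $P=1$ determines the integral exactly. The obstruction caused by an interior peak survives this repair. For $h=-(x-\mu)^2/2$ on $[0,b]$ with $b/2<\mu<b$, formula (7) gives $\tau=(b-\mu)^2/4$. The scaled zeros of the Hermite polynomials form equilibria of size $\tau\beta+o(\beta)$ that avoid the origin. The null measures of Lemma 3 then satisfy the omitted relation as well.

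Theorem 2 also covers exponents that are not concave. Let $h=-x^2/2+x^4/4$ on $[-b,b]$, with $b\ge\sqrt{2/3}$. The function
$$H(z)=(z^2-\tfrac23)^{3/2}=h'(z)+\frac1{6z}+O(z^{-3})$$
corresponds to the density $\frac1{2\pi}(\frac23-x^2)_+^{3/2}$, of mass $1/12$. This measure is critical by (5), and it satisfies the hypothesis of Lemma 6. Hence
$$r_0(\beta)\sim\beta/12$$
for every such $b$. The constant $1/12$ is the critical coupling of the planar quartic matrix model of Brézin, Itzykson, Parisi and Zuber [3], in this normalization. It appears here because (4) is the planar loop equation of that model.

We have not proved an analogue of Theorem 4 in several variables. For general exponents in several variables, $\tau$ is known only through its variational definition.
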